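# One-variable patterns common to two or three strings realize all layered grid graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how complicated the set of one-variable patterns common to $m$ strings can be. We prove that it can reproduce the ordered set of paths of an arbitrary layered grid graph if and only if $m$ is 2 or 3. We then show that the consistency problem is equivalent to reachability in such graphs under $AC^0$ reductions, and that it is PSPACE-complete for compressed examples.

## 1 Introduction

A one-variable pattern is a string of constants and copies of a variable $x$. It generates the strings obtained by putting one nonempty string in place of every $x$. The *consistency problem* asks whether some pattern generates all of the given positive examples and none of the negative ones.

Angluin [2] sorted the patterns generating a string into polynomially many types. For each type, the patterns common to a set of strings are the paths of a small automaton. This automaton is a *layered grid graph*, that is, a subgraph of the square grid directed east and north. Erlebach et al. [3] gave fast sequential and parallel algorithms for finding a descriptive pattern from positive examples.

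Sakamoto [9] added negative examples and stated that consistency is in P, which is the best published bound known to us. His argument describes the patterns common to two strings as a product of independent factors, in each of which the second string admits all the patterns of the first or at most one.

A related line of work concerns word equations. Nowotka and Saarela [8] proved that two different patterns agree on at most three substitutions or on infinitely many. Equations with exactly three solutions were first found in [7], and Hamai [4] recently built further ones from the same words.

We study the converse of Angluin's construction: *which layered grid graphs have their paths realized by the patterns common to $m$ strings?* For $m=2$ and $m=3$ all of them do, over two letters and with fixed substitutions (Theorem 1). For every other $m$, a graph with nine paths is already impossible (Theorem 2). Thus equations with three solutions can express any layered grid graph, while a single commutation rule accounts for four solutions. Our construction for three strings is modelled on the solutions $\varepsilon, ab, abaabbab$ in [7].

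The construction also shows that the product description in [9] fails as stated. The conclusion of [9] is nevertheless true, and we sharpen it to an exact classification. Consistency is equivalent to layered grid graph reachability under uniform $AC^0$ many-one reductions (Theorem 3). Allender et al. [1] showed that this reachability problem is $NC^1$-hard and lies in unambiguous logarithmic space, so the same holds for consistency. In particular, consistency is in $NC^2$.

Finally, consistency is PSPACE-complete for grammar-compressed examples (Theorem 4). Lohrey [6] recently proved the analogous statement for the subsequence problem.

## 2 Preliminaries

Let $\Sigma$ be a finite alphabet with at least two symbols, and let $\|S\|$ denote the cardinality of a set $S$. For a string $\pi$ over $\Sigma\cup\{x\}$ and $u\in\Sigma^*$, let $\pi(u)$ be the result of replacing every $x$ by $u$. A *pattern* is a nonempty such $\pi$, and $L(\pi)=\{\pi(u)\mid u\in\Sigma^+\}$.

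**Definition 1** The *consistency problem* is to decide, for disjoint finite sets $S_1,S_0\subseteq\Sigma^+$, whether some pattern $\pi$ satisfies $S_1\subseteq L(\pi)$ and $S_0\cap L(\pi)=\emptyset$.

**Definition 2** A *grid* is a directed graph on $\{0,\dots,p\}\times\{0,\dots,q\}$ in which every edge goes one unit east or north. A *route* is a path from $(0,0)$ to $(p,q)$. The problem LGGR is to decide whether a grid has a route.

We order routes by letting $\pi\le\sigma$ if $\pi$ nowhere runs above $\sigma$. A pattern is read as a path in which constants go east and $x$ goes north. For patterns whose paths have the same ends, $\pi\le\sigma$ thus means that each $r$-th $x$ stands no later in $\sigma$ than in $\pi$. Equivalently, each $r$-th constant is preceded by no more $x$'s in $\pi$ than in $\sigma$. A *successor* of $\pi$ is a minimal element strictly above it.

A pattern has *type* $(i,j,k)$ if it has $i$ constants, $j\ge1$ copies of $x$, and its first $x$ at position $k$. Let $L_S(i,j,k)$ be the set of patterns of this type that generate every member of a nonempty set $S$. The type is *feasible* for $w$ if $(|w|-i)/j$ is a positive integer. The only possible substitution is then the substring $u_w$ of this length at position $k$.

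We recall Angluin's automaton [2] as a labelled grid $G_w$ on $\{0,\dots,i\}\times\{0,\dots,j\}$. The vertex $(p,d)$ stands for the prefix of $w$ of length $p+d|u_w|$. Its east edge is labelled by the next symbol of $w$. Its north edge, labelled $x$, is present if $u_w$ follows this prefix and either $d>0$ or $p=k-1$.

A prefix $\gamma$ of a pattern of this type labels a path from $(0,0)$ in $G_w$ iff $\gamma(u_w)$ is a prefix of $w$. Hence $L_S(i,j,k)$ is the set of routes of the grid $G_S$ formed by the labelled edges common to all $G_w$, $w\in S$.

**Lemma 1** Let the paths of $\pi$ and $\sigma$ have the same ends. There is a pattern $\pi\wedge\sigma$, whose path is their lower envelope, such that $\pi(u)=\sigma(u)$ implies $(\pi\wedge\sigma)(u)=\pi(u)$ for every $u\in\Sigma^*$.

PROOF. Cut both patterns at all common vertices of their paths, and take the lower piece from each pair. Corresponding pieces have instances of equal length. These instances are therefore equal whenever $\pi(u)=\sigma(u)$. □

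A *ray* is the set of nonempty strings in $(\alpha\beta)^*\alpha$, where $\alpha\beta$ is primitive and $\beta\ne\varepsilon$. Two different strings lie in at most one ray. Indeed, if $u,v$ are in this ray and $|u|<|v|$, then $\alpha\beta$ is the primitive root of the prefix of $v$ of length $|v|-|u|$, and $|\alpha|=|u|\bmod|\alpha\beta|$.

We use the following result, whose infinite case is due to Laine and Plandowski.

**Proposition 1** ([5], [8]) If $\pi\ne\sigma$ are strings over $\Sigma\cup\{x\}$, then $\{u\in\Sigma^+\mid\pi(u)=\sigma(u)\}$ has at most three members or is a ray.

## 3 Universality of two and three examples

We pass through a simple machine. Its *tape* has $\tau$ squares, numbered from 0, each open or closed. Its *program* is a string of instructions $s$ and $f$. The head starts on square 0.

- The *step* $s$ moves the head one square to the right.
- The *fork* $f$ can be executed only on an open square. It moves the head one square (a *short* fork) or two squares (a *long* fork).

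A *run* is an execution of the whole program that ends at position $\tau$. Runs are ordered by comparing the head positions after every instruction. We always assume that the program contains an $s$ and is no longer than the tape.

**Lemma 2** The routes of any grid are isomorphic, as an ordered set, to the runs of a machine with $\tau=O((p+q+1)^2)$.

PROOF. By appending a north edge if necessary, assume $q\ge1$. Double all coordinates, and let $V$ consist of the vertices and the midpoints of the edges. The routes become the east–north lattice paths from $(0,0)$ to $(2p,2q)$ inside $V$.

Put $n=2p+2q$, $K=2q+1$ and $\tau=nK+2q$. For $0\le c<K$, let square $tK+c$ be open iff $(t-c,c)\in V$. The program is $(fs^{2q})^n$.

A run has exactly $2q$ long forks. If $c_t$ of the first $t$ forks are long, the next fork is executed on square $tK+c_t$. So the points $(t-c_t,c_t)$ trace exactly the required paths, and the two orders agree. □

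For the moment we allow the empty substitution. A *system* consists of strings $z_1=\varepsilon,z_2,\dots,z_m$ and $W_1,\dots,W_m$ over $\{a,b\}$. A pattern $\rho$ *fits* it if $\rho(z_\nu)=W_\nu$ for all $\nu$.

The system *simulates* the machine if its fitting patterns correspond bijectively to the runs, and the pattern of a run consists of one piece for each instruction, subject to these conditions.

1. Each piece ends with a constant and does not contain $xx$.
2. The constants of a piece depend only on whether the instruction is $s$ or $f$.
3. The number of $x$'s in a piece depends only on whether it is a step, a short fork or a long fork. It is positive for a step, and larger for a long fork than for a short one.

**Lemma 3** Put $D_n=a^nb^n$. The following system with $m=2$ simulates the machine.

- $z_2=ab$.
- $W_1$ is the program, with $s$ written as $D_2$ and $f$ as $D_1D_2$.
- $W_2$ is the tape, with an open square written as $D_1D_2$ and a closed one as $D_3$.

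PROOF. The occurrences of $ab$ in $W_2$ are the centres of its blocks $D_n$. So a pattern $\rho$ with $\rho(ab)=W_2$ keeps each block or replaces it by $a^{n-1}xb^{n-1}$. In $\rho(\varepsilon)$ the block becomes $D_n$ or $D_{n-1}$, where $D_0=\varepsilon$.

The nonempty $D_n$ form a prefix code, so the surviving blocks must be those of $W_1$ in order. We match the instructions from left to right, each starting at the beginning of a square.

A step requires $D_2$. Its piece must be $xD_2$ on an open square and $aaxbb$ on a closed one.

A fork first requires $D_1$, which a closed square cannot supply. On an open square there are exactly two choices. The piece $D_1D_2$ consumes this square. The piece $xaxb$, followed by the piece of a step, consumes this square and the next.

No square can vanish, so the whole tape must be consumed. The three kinds of pieces have 1, 0 and 3 copies of $x$. □

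For three strings, put
$$\ell=ab,\qquad \kappa=a\ell\ell b,\qquad z_2=\ell\ell,\qquad z_3=\ell^2\kappa\ell^3,\qquad \lambda=az_3b .$$
The pattern $Y=axb$ takes the values $\ell,\kappa,\lambda$ at $z_1,z_2,z_3$, and these three values form a prefix code. Write $[n]=\ell^n\kappa$ and $[n]'=\ell^n\lambda$.

**Lemma 4** Let the program have $n_s$ steps and $n_f$ forks. With the above $z_2$ and $z_3$, the following system simulates the machine.

- $W_1$ is the program, with $s$ written as $[5]$ and $f$ as $[7][3]$.
- $W_2=[3]^N$, where $N=n_s+2n_f+\tau$.
- $W_3$ is the tape, with an open square written as $[3]'[3][3]$ and a closed one as $[3]'[2][4]$.

PROOF. The string $z_2=abab$ occurs in $[3]=abababaababb$ at positions 1, 3 and 8, and never across two copies of $[3]$. The first two occurrences overlap. Hence $\rho(z_2)=W_2$ iff $\rho$ is a product of $N$ *cells* from this table.

| cell | value at $\varepsilon$ | value at $z_3$ |
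|---|---|---|
| $\ell^3\kappa$ | $\ell^3\kappa$ | $[3]$ |
| $\ell x\kappa$ | $\ell\kappa$ | $[3][3]$ |
| $x\ell\kappa$ | $\ell\kappa$ | $[2][4]$ |
| $\ell^3Y$ | $\ell^4$ | $[3]'$ |
| $\ell xY$ | $\ell^2$ | $[3][3]'$ |
| $x\ell Y$ | $\ell^2$ | $[2][4]'$ |

Let $\rho$ fit. It does not use the last cell, because $[4]'$ is not a block of $W_3$. It has no two consecutive cells ending in $Y$, because successive primed blocks of $W_3$ are separated by two unprimed ones. Therefore each block $[n]$ of $W_1$ comes from a cell ending in $\kappa$, preceded by at most one cell ending in $Y$.

We again match the instructions from left to right. At the beginning of a square the next block of $W_3$ is $[3]'$, so the next cell is $\ell^3Y$.

A step must complete $\ell^4$ to $[5]$. It does so with $\ell x\kappa$ on an open square and with $x\ell\kappa$ on a closed one. Either way it consumes the square.

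A fork must complete $\ell^4$ to $[7]$, which forces the cell $\ell^3\kappa$. Thus the square is open, and its last block $[3]$ remains. The second block of the fork can now be produced in exactly two ways.

- The cell $\ell^3\kappa$ finishes the square.
- The cell $\ell xY$ finishes the square and enters the next one. That square is then finished by $\ell x\kappa$ if it is open, and by $x\ell\kappa$ if it is closed.

So $\rho$ describes a run. Conversely, every run gives a product of cells with values $W_1$ and $W_3$. The run has $\tau-n_s-n_f$ long forks, so the product has $2n_s+3n_f+(\tau-n_s-n_f)=N$ cells, and it fits. The three kinds of pieces have 2, 1 and 4 copies of $x$. □

In both systems every $z_\nu$ and $W_\nu$ has equally many $a$'s and $b$'s. Also $|W_1|\le|W_2|$, because the program is no longer than the tape.

We next remove the empty substitution and make the examples force the substitutions. Let $h(a)=01$ and $h(b)=011$, and put $\widehat z=h(z)0$. For a pattern $\rho$ without $xx$, form $\widehat\rho$ by applying $h$ to the constants, appending $0$, and deleting the $0$ after each $x$. Then $\widehat\rho(\widehat z)=\widehat{\rho(z)}$. For either system define
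$$u_\nu=\widehat{z_\nu},\qquad w_\nu=u_\nu\,00\,\widehat{W_\nu}\qquad(1\le\nu\le m).$$
In particular, $u_1=0$.

**Lemma 5** The patterns with at least two $x$'s that generate $w_1,\dots,w_m$ are exactly the patterns $x00\widehat\rho$, where $\rho$ fits the system.

PROOF. Each $x00\widehat\rho$ generates these strings. It has at least two $x$'s because the program contains a step.

Conversely, let $\pi$ have at least two $x$'s, and let $\pi(v_\nu)=w_\nu$ with $v_\nu\ne\varepsilon$. Let $\delta(v)$ be three times the number of 0's in $v$ minus twice the number of 1's. We have $\delta(u_\nu)=3$ and $\delta(w_\nu)=12$ for every $\nu$. Hence all $\delta(v_\nu)$ are equal.

Each $w_\nu$ has one block $0000$, and all its other zeros are isolated. Since $w_2$ has more 1's than $w_1$, the string $v_2$ contains a 1. It occurs at least twice in $w_2$, whereas $100$ and $001$ occur only once. So $v_2$ does not contain $00$, and the two middle zeros of the block in $w_2$ come from constants. That is,
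$$\pi=\pi_1\,00\,\pi_2,\qquad \pi_1(v_2)=u_2,\qquad \pi_2(v_2)=\widehat{W_2}.$$

In $w_1$ the block $0000$ is a prefix, so $\pi_1(v_1)\in0^*$. Moreover $\delta(\pi_1(v_1))=\delta(\pi_1(v_2))=3$, so $\pi_1(v_1)=0$. Thus $\pi_1$ is a single symbol, which must be $x$, and we get $v_1=u_1$ and $v_2=u_2$.

If $m=3$, then $v_3\,00$ is a prefix of $w_3$. The three candidates for $v_3$ have $\delta$ equal to 0, 3 and 6, so $v_3=u_3$.

Finally, an occurrence of $u_2$ in $\widehat{W_2}$ begins and ends with 0, so it comes from an occurrence of $z_2$ in $W_2$. Disjoint occurrences come from occurrences separated by at least one letter. Hence $\pi_2=\widehat\rho$ for a pattern $\rho$ without $xx$. Since $h$ is injective, $\rho$ fits. □

**Theorem 1** Let $m\in\{2,3\}$, and let $G$ be a grid. There are a set $S$ of $m$ binary strings of length $O((p+q+1)^2)$ and a type $(i,j,k)$ such that $L_S(i,j,k)$ is isomorphic, as an ordered set, to the routes of $G$. The substitutions do not depend on $G$. Moreover, there is a string $w_0$ such that $L_S(i,j,k)$ is the set of all patterns consistent with $S_1=S$ and $S_0=\{w_0\}$.

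PROOF. Apply Lemmas 2–5, and put $S=\{w_1,\dots,w_m\}$ and $w_0=0w_1$. These strings are distinct, as their long blocks of zeros show.

Suppose that a pattern $\alpha x\beta$ with a single $x$ generates $S$. Then $\alpha\in\{\varepsilon,0\}$, since $w_1$ begins with $00$ and $w_2$ with $01$. If $w_1=\alpha v\beta$, then $w_0=\alpha\,0v\,\beta$, so this pattern is inconsistent. On the other hand, a pattern with at least two $x$'s cannot generate two strings whose lengths differ by one.

The consistent patterns are therefore exactly those of Lemma 5. They correspond bijectively to the routes. They all have the same type, since all runs have the same number of long forks. If there is no route, any type with $j\ge2$ will do.

It remains to compare the orders. The position of the $r$-th $x$ in $\widehat\rho$ is a strictly increasing function of its position in $\rho$, so we may work with fitting patterns. By conditions 1–3, the number of $x$'s before the last constant of a given instruction is a strictly increasing function of the head position after that instruction. Hence $\rho\le\rho'$ implies the same inequality for their runs.

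Conversely, suppose that the run of $\rho$ is below that of $\rho'$. By Lemma 1, $\rho\wedge\rho'$ fits. Its head positions are the minima of theirs, so its run is that of $\rho$. Thus $\rho\wedge\rho'=\rho$, and $\rho\le\rho'$. □

**Remark** Take $m=2$, the program $ffs$ and four open squares. There are two runs. The first occurrence of $u_2$ in $\widehat{W_2}$ is a maximal substring covered by $u_2$. One of the two patterns puts a variable there and the other does not. So the division of the $j$ variables among the covered substrings is not unique, contrary to the assertion preceding Lemma 3 of [9].

## 4 Rigidity of other samples

**Lemma 6** Let $\|S\|\ge4$, and let $L=L_S(i,j,k)$ have at least two members. Then the substitutions $u_w$, $w\in S$, lie in a ray given by some $\alpha,\beta$, and the following hold.

1. The rule $\alpha\beta x\to x\beta\alpha$, applied to any $x$ but the first, preserves membership in $L$.
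2. Let $\pi<\sigma$ in $L$, and let $r$ be least such that their $r$-th $x$'s have different positions. Then the rule applies to the $r$-th $x$ of $\pi$, and its result is at most $\sigma$.

In particular, this one rule derives all of $L$ from its least member.

PROOF. The $u_w$ are distinct, since a member of $L$ maps them to distinct strings. By Proposition 1 they lie in a ray. This ray is unique, so all members of $L$ agree on it. Claim 1 holds because $\alpha\beta u=u\beta\alpha$ for every $u$ in the ray.

For claim 2, let $\gamma$ be the longest common prefix of $\pi$ and $\sigma$. The next symbols cannot both be constants. As $\pi<\sigma$, we have $\sigma=\gamma x\cdots$ and $\pi=\gamma vx\cdots$ with $v\in\Sigma^+$.

Every $u$ in the ray is therefore a prefix of $vu$. Taking $u$ long shows that $v\alpha\beta$ is a prefix of a power of $\alpha\beta$. Since $\alpha\beta$ is primitive, $v\in(\alpha\beta)^+$. So the rule applies, and it moves this $x$ by at most $|v|$ positions.

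The least member exists by Lemma 1. □

**Theorem 2** There is a grid with nine routes whose ordered set of routes is not isomorphic to any $L_S(i,j,k)$ with $\|S\|=1$ or $\|S\|\ge4$. Hence every grid is realized by $m$ strings iff $m\in\{2,3\}$.

PROOF. Let $L=L_S(i,j,k)$ have at least two members. Call the $r$-th $x$ of $\pi\in L$ *free* if some member of $L$ has its $r$-th $x$ earlier and all other $x$'s at the same positions. The first $x$ is never free. We use two facts.

(a) If $\pi<\sigma$, then some $\pi'\in L$ with $\pi<\pi'\le\sigma$ differs from $\pi$ in the position of a single $x$.

(b) Whether the $r$-th $x$ is free depends only on the positions of the $(r-1)$-th and the $r$-th $x$.

For $\|S\|\ge4$, both follow from Lemma 6. Indeed, an $x$ other than the first is free iff the constants before it end in $\alpha\beta$, and the two positions determine these constants.

For $S=\{w\}$, a pattern is a choice of $j$ disjoint occurrences of $u_w$, the first at position $k$. This gives (b). For (a), take the first index at which the choices of $\pi$ and $\sigma$ differ, and use the occurrence chosen by $\sigma$ there.

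The members differing from $\pi$ only in the position of the $r$-th $x$ form a chain. So by (a), the successors of $\pi$ correspond bijectively to its free $x$'s. Suppose that $\pi$ has just one successor $\pi'$, obtained by moving the $r$-th $x$. By (b), only the $r$-th and the $(r+1)$-th $x$ can be free in $\pi'$. Thus $\pi'$ has at most two successors.

Now take $p=q=4$, and let the grid consist of:

- the bottom side and the right side;
- the edges $(0,0)\to(0,1)$ and $(3,4)\to(4,4)$;
- the three unit squares with lower left corners $(0,1)$, $(1,2)$ and $(2,3)$.

It has nine routes. The least has exactly one successor, and that successor has three. □

## 5 Complexity of consistency problem

Theorem 1 reduces reachability to consistency. For the converse we must express, by reachability alone, that a route avoids many negative examples at once.

Fix a type $(i,j,k)$ and a finite set $S$ of strings for which it is feasible. Put $n=i+j$. An edge ending at $(p,d)$ has *level* $p+d$.

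For a nonempty $A\subseteq S$, let $U=\{u_w\mid w\in A\}$. The *span* $\mathrm{sp}(A)$ is $U$ if $\|U\|\le3$. Otherwise it is the ray containing $U$, or $\Sigma^+$ if there is no such ray. Spans have three properties.

- **(S1)** Two strings over $\Sigma\cup\{x\}$ that agree on $U$ agree on $\mathrm{sp}(A)$. This is Proposition 1.
- **(S2)** Spans are monotone in $A$, and a nested sequence of sets has at most five different spans: three finite ones, a ray and $\Sigma^+$.
- **(S3)** Some $B\subseteq A$ with $\|B\|\le4$ has the same span as $A$. Only the span $\Sigma^+$ needs an argument. Choose two substitutions, then a third outside their ray if they have one, and then a fourth.

A *scheme* consists of

- levels $0\le t_1<\dots<t_r=n$, with $r\le5$;
- nonempty sets $B_1,\dots,B_r\subseteq S$ of at most four strings each;
- for each $\nu<r$, an edge $e_\nu$ of $G_{B_r}$ of level $t_\nu+1$.

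Its grid $H$ is obtained from $G_{B_r}$ as follows. For each $\nu$, delete the edges of level at most $t_\nu$ that are not in $G_{B_\nu}$. For each $\nu<r$, delete the edges of level $t_\nu+1$ other than $e_\nu$.

A labelled edge $e$ of $H$ is *fatal* for $z\in S$ if $e\notin G_z$ and one of the following holds:

- $e$ is some $e_\nu$;
- for some $\nu$, the level of $e$ is at most $t_\nu$ and $u_z\in\mathrm{sp}(B_\nu)$.

**Lemma 7** If some route of $H$ uses an edge fatal for $z$, then no route of $H$ generates $z$.

PROOF. Every route uses all the $e_\nu$, which settles the first case.

In the second case, let $\pi$ be a route using $e$, and let $\sigma$ be any route. Their prefixes $\gamma$ and $\gamma'$ of length $t_\nu$ end at the same vertex, namely the tail of $e_\nu$ or the vertex $(i,j)$. Both are paths in $G_{B_\nu}$, so $\gamma(u_w)=\gamma'(u_w)$ for all $w\in B_\nu$. By (S1), $\gamma(u_z)=\gamma'(u_z)$. This string is not a prefix of $z$, because $\gamma$ uses $e$. Hence $\sigma$ does not generate $z$. □

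**Lemma 8** Let $\pi$ have type $(i,j,k)$, and let $A=S\cap L(\pi)$ be nonempty. There is a scheme with $\mathrm{sp}(B_r)=\mathrm{sp}(A)$ such that $\pi$ is a route of $H$ and uses an edge fatal for each $z\in S\setminus A$.

PROOF. Let $A_t$ be the set of $w\in S$ for which $G_w$ contains the first $t$ edges of $\pi$. Then $S=A_0\supseteq\dots\supseteq A_n=A$. By (S2), the levels split into at most five maximal intervals on which $\mathrm{sp}(A_t)$ is constant. Let $t_1,\dots,t_r$ be their right ends.

Choose $B_\nu\subseteq A_{t_\nu}$ by (S3), and let $e_\nu$ be the edge of $\pi$ of level $t_\nu+1$. Then $\pi$ is a route of $H$.

Let $z\in A_{t-1}\setminus A_t$, where $t-1$ lies in the $\nu$-th interval. The $t$-th edge of $\pi$ is not in $G_z$, and $u_z\in\mathrm{sp}(A_{t-1})=\mathrm{sp}(B_\nu)$. Either this edge is $e_\nu$ or $t\le t_\nu$, so it is fatal for $z$. □

**Corollary 1** For any finite set $S$, all sets of the form $S\cap L(\pi)$ can be listed in polynomial time, each with a pattern. Hence a pattern misclassifying the fewest examples can be found in polynomial time.

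PROOF. Constant patterns give the empty set and the singletons. For each type, restrict $S$ to the strings for which the type is feasible. For the scheme of Lemma 8, every route of $H$ generates all of $A$ by (S1), and no other member of $S$ by Lemma 7. So it suffices to take one route, if there is one, for each of the polynomially many types and schemes. □

**Theorem 3** The consistency problem and LGGR are equivalent under uniform $AC^0$ many-one reductions. This remains true for binary instances with one negative example and exactly two, or exactly three, positive examples.

PROOF. The map from $G$ to the examples of Theorem 1 is in uniform $AC^0$. Indeed, the program is periodic, each square depends on at most one edge of $G$, and the codes of open and closed squares have equal length.

For the other direction assume $\|S_1\|\ge2$, since otherwise a constant pattern is consistent. For each type feasible for all positive examples, let $S$ consist of all examples for which it is feasible.

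For a scheme put $H'=H\cap G_{S_1}$. Let $H'_e$ be $H'$ with all edges of the level of $e$ deleted, except $e$. Write $R(G)$ for the statement that $G$ has a route. By Lemmas 7 and 8, a consistent pattern exists iff
$$\bigvee_{\text{types}}\ \bigvee_{\text{schemes}}\Bigl(R(H')\wedge\bigwedge_{z\in S\cap S_0}\ \bigvee_{e\text{ fatal for }z}R(H'_e)\Bigr).$$

This formula has no negations, and we turn it into one grid. For a conjunction, join the grids corner to corner. For a disjunction, place them side by side between a complete bottom row and a complete top row. Connect the bottom row to each source, and each sink to the top row.

It remains to check that this is an $AC^0$ reduction. Every index in the formula is a tuple of boundedly many numbers, each bounded by the input length. Membership of an edge in $G_w$ is a comparison of substrings. Two or more different strings lie in a common ray iff, for some primitive prefix $v$ of the longest one, they are prefixes of powers of $v$ and their lengths are congruent modulo $|v|$. So all the conditions involved are first-order definable with addition and multiplication on positions.

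Pad the grids at each depth of the formula to a common size, and fill unused indices with trivially true or false instances. Since the depth is constant, the edge relation of the final grid is first-order definable as well. □

A *straight-line program* (SLP) is an acyclic context-free grammar with one rule for each nonterminal. It describes a single string, possibly of exponential length.

**Theorem 4** For examples given by SLPs, the consistency problem is PSPACE-complete. It is already hard for binary instances with one negative example and exactly two, or exactly three, positive examples.

PROOF. By Theorem 3 the uncompressed problem is in NL. Any symbol of an example can be computed from its SLP in polynomial time. So the compressed problem is in NPSPACE, which equals PSPACE.

For hardness, take a quantified formula $Q_1y_1\cdots Q_ny_n\,(C_1\wedge\dots\wedge C_r)$ with clauses $C_\mu$ and $n\ge1$. Put $M=2^{n+1}$, $I=\{0,\dots,M-1\}$ and $K_\nu=2^{n+1-\nu}$. An even $c\in I$ encodes the assignment in which $y_\nu$ is the bit of weight $K_\nu$. Let $E_\mu$ be the set of even $c\in I$ satisfying $C_\mu$, and let
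$$Z_\nu^b=\{c\in I\mid c\equiv bK_\nu \pmod{2K_\nu}\}\qquad(b=0,1).$$

The *command* $(+,R)$ adds 0 or 1 to a counter and requires the result to lie in $R$. The command $(-,R)$ subtracts 0 or 1, with the same requirement. Put
$$\mathrm{up}_\nu(R)=(+,I)^{K_\nu-1}(+,R),\qquad \mathrm{down}_\nu=(-,I)^{K_\nu-1}(-,Z_\nu^0).$$
These move the counter by any amount from 0 to $K_\nu$ that lands in the stated set. Define $\Pi_{n+1}=(+,E_1)\cdots(+,E_r)$ and
$$\Pi_\nu=\begin{cases}\mathrm{up}_\nu(Z_\nu^0\cup Z_\nu^1)\ \Pi_{\nu+1}\ \mathrm{down}_\nu&\text{if }Q_\nu=\exists,\\[2pt] \Pi_{\nu+1}\ \mathrm{up}_\nu(Z_\nu^1)\ \Pi_{\nu+1}\ \mathrm{down}_\nu&\text{if }Q_\nu=\forall.\end{cases}$$

Let $c\in I$ be divisible by $2K_\nu$. We claim that every execution of $\Pi_\nu$ from $c$ returns to $c$, and that one exists iff the rest of the formula is true for the values of $y_1,\dots,y_{\nu-1}$ given by $c$.

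For $\nu=n+1$, parity keeps the counter fixed while the clauses are tested. For smaller $\nu$, the existential case runs $\Pi_{\nu+1}$ from one of $c$ and $c+K_\nu$, and the universal case runs it from both. Then $\mathrm{down}_\nu$ necessarily returns to $c$. This proves the claim by induction.

Let $R_1,\dots,R_T$ be the sets in the successive commands of $\Pi_1$, and put $R_0=\{0\}$. Note that $R_T=Z_1^0=\{0\}$. Form a tape of $T$ consecutive rows of $M+1$ squares, in which square $c$ of row $t$ is open iff $c\in R_t$, for $0\le t<T$. Translate each $+$ command into $fs^M$ and each $-$ command into $fs^{M-1}$. The program contains an $s$ and is no longer than the tape.

After $t$ commands the head is at $t(M+1)+c$, where $c$ is the counter. The next fork tests $c\in R_t$. The values $-1$ and $M$ fail this test, since the last square of every row is closed. Ending at the end of the tape means $c=0$. So the machine has a run iff the formula is true.

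Each row has an SLP of size $O(n)$. This is clear for the periodic sets. For a clause, split the row on the leading bit: each half encodes either all even numbers or the rest of the clause. The recursion for $\Pi_\nu$ then gives SLPs of polynomial size for the tape and the program.

The strings of Lemmas 3–5 and $w_0$ arise from these by morphisms, concatenation and one power whose exponent is computable in binary. So their SLPs can be built in polynomial time. As in the proof of Theorem 1, they admit a consistent pattern iff the machine has a run. □

The upper bounds in Theorems 3 and 4 hold for all samples. We have not determined whether the problem becomes easier when at least four positive examples are promised.
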